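# Sharp Computational Thresholds for Eigenvector-Dependent Nonlinear Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong the nonlinearity of the eigenvalue problem $H(V)V=V\Lambda$ can be before every algorithm fails. Suppose that $H$ is $\ell$-Lipschitz in the Frobenius norm as a function of $VV^{\mathrm H}$, and that its eigenvalue gap is at least $\delta\ge0$ everywhere and at least $\delta_*\ge\delta$, with $\delta_*>0$, at some solution. The threshold for $\ell$ is the arithmetic mean of $\delta$ and $\delta_*$ if an algorithm sees only the wanted eigenvectors, and their quadratic mean if it sees the whole matrix. It is $\delta_*$ if $H$ is also defined, $\ell$-Lipschitz and available at fractional occupations. Below each threshold, a self-consistent field (SCF) iteration converges from every starting point at a linear rate independent of the dimensions. Above it, every randomized algorithm needs exponentially many evaluations in the worst case, even when the solution is unique. The middle threshold is attained by a new extrapolated SCF iteration. For gradients of convex energies, the middle threshold becomes $(2+2\sqrt2)\delta_*$ and the last one disappears.

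**Keywords.** Nonlinear eigenvalue problem, self-consistent field iteration, global convergence, oracle complexity

**AMS subject classifications.** 65F15, 65H17, 47J10, 68Q17

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $1\le k<n$. An eigenvector-dependent nonlinear eigenvalue problem (NEPv) asks for $V\in\mathbb F^{n\times k}$ with $V^{\mathrm H}V=I_k$ such that
$$H(V)V=V\Lambda, \tag{1.1}$$
where $H(V)$ is Hermitian and the eigenvalues of $\Lambda$ are its $k$ smallest. We assume that $H$ depends on $V$ only through $P=VV^{\mathrm H}$, and write $H(P)$. The Hartree–Fock and Kohn–Sham equations are the standard examples. The standard solver is the plain SCF iteration, which replaces $P$ by the projector onto the $k$ lowest eigenvectors of $H(P)$.

Cai, Zhang, Bai and Li [5], following [7, 14, 23], analyzed this iteration under the condition
$$\|H(P)-H(\widetilde P)\|_{\rm ui}\le\xi_{\rm ui}\|\sin\Theta(P,\widetilde P)\|_{\rm ui} \tag{1.2}$$
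in a unitarily invariant norm. They proved *local* convergence when the gap $\lambda_{k+1}-\lambda_k$ at a solution exceeds $\xi_{\rm ui}$. Their *global* results need a sufficiently large gap at every $P$, or at every iterate. They pointed out that such a hypothesis is hard to check, and they asked whether the analysis extends to the accelerated iterations of Pulay and Anderson [17, 22].

The local rate is now well understood [3, 6]. Global convergence is known for problems with a suitable variational structure [4, 8, 12], and Anderson acceleration has been studied in [15, 18]. In many dimensions a uniform gap alone forces a continuous NEPv to have a solution, by Lin's recent theorem on the fixed point property of Grassmannians [13]. These results leave a basic question open: given a Lipschitz constant and the gaps, when can (1.1) be solved efficiently by *any* method?

We answer this question in the oracle model. Let $\ell$ be the Frobenius Lipschitz constant of $P\mapsto H(P)$. Suppose that the gap is at least $\delta\ge0$ everywhere and at least $\delta_*\ge\delta$ at some solution, where $\delta_*>0$. The answer depends on what one evaluation provides.

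| Oracle | Typical methods | Threshold for $\ell$ |
|---|---|---|
| O1: the span of the $k$ lowest eigenvectors of $H(P)$ | plain SCF; Anderson acceleration of the SCF map with retraction to projectors | $\ell_1=\frac12(\delta+\delta_*)$ |
| O2: the matrix $H(P)$ | level shifting; Pulay extrapolation of the matrices $H(P)$ | $\ell_2=\sqrt{\frac12(\delta^2+\delta_*^2)}$ |
| O3: the matrix $H(X)$ for $0\preceq X\preceq I$, $\operatorname{tr}X=k$ | density mixing; smearing | $\ell_3=\delta_*$ |

For O3, $H$ is assumed $\ell$-Lipschitz on the larger domain. Below each threshold we give a globally and linearly convergent iteration whose rate does not depend on $n$ or $k$. Above it, every algorithm needs in the worst case a number of evaluations exponential in $n-k$ (O1, O2) or in $\min\{k,n-k\}$ (O3).

Three consequences bear on the questions in [5].

- **No uniform gap is needed.** For $\delta=0$, the inequality $\ell<\ell_2$ is exactly the local condition $\xi_{\rm F}<\delta_*$ of [5]. That condition therefore suffices for global convergence of a suitable iteration, and it cannot be weakened.
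- **With only a uniform gap, acceleration cannot extend the range of plain SCF.** If $\delta_*=\delta$, the three thresholds coincide.
- **Otherwise acceleration can help exponentially.** For $\ell_1<\ell<\ell_2$, our extrapolated iteration converges linearly, while every method based on the $k$ lowest eigenvectors alone is exponentially slow in the worst case.

The upper bounds for O1 and O3 are short observations. The main contributions are the iteration for O2 and the matching lower bounds. The idea of hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [11]; see [2, 19] for randomized and Euclidean versions. Our bound for O3 adapts it. The bounds for O1 and O2 need more, since for $\ell<\delta_*$ the SCF map is a strict contraction near the solution and the obstruction is entirely global. The random-vector argument follows a pattern familiar from optimization [9].

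Section 2 collects preliminaries. Section 3 presents the iterations and section 4 the lower bounds. Section 5 treats other unitarily invariant norms. Section 6 treats convex energies and the Kohn–Sham problem, and section 7 concludes.

**Notation.** For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. An unmarked norm is the Frobenius or Euclidean norm. Eigenvalues are in nondecreasing order, and $\operatorname{gap}(A)=\lambda_{k+1}(A)-\lambda_k(A)$. The set of orthogonal projectors of rank $k$ is $\mathcal P$, and its convex hull is $\mathcal F=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$. We put $\operatorname{clip}t=\min\{1,\max\{0,t\}\}$. Unitarily invariant norms apply to matrices of all sizes and equal the spectral norm on matrices of rank one.

## 2 Preliminaries

**Projectors and angles.** Let $\Theta=\Theta(P,\widetilde P)$ be the diagonal matrix of the $k$ canonical angles. Then $\|\sin\Theta\|_{\rm ui}$ is a metric on $\mathcal P$, and
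$$\|P-\widetilde P\|^2=2\|\sin\Theta\|^2=2(k-\langle P,\widetilde P\rangle),\qquad \|P-\widetilde P\|_{\rm ui}\le2\|\sin\Theta\|_{\rm ui};$$
see [5, section 2]. In particular $\xi_{\rm F}=\sqrt2\,\ell$. Since $\sin t/t$ decreases on $(0,\pi/2]$,
$$\sin\theta'\le L\sin\theta\qquad\text{if } L\ge1,\quad 0\le\theta\le\pi/2,\quad 0\le\theta'\le L\theta. \tag{2.1}$$

A *lower projector* of $A$ projects onto the span of $k$ orthonormal eigenvectors belonging to its $k$ smallest eigenvalues. An *upper projector* of $A$ is a lower projector of $-A$. Thus $P$ solves (1.1) exactly when it is a lower projector of $H(P)$. By Ky Fan's principle, a lower projector minimizes $\langle A,\cdot\rangle$ on $\mathcal F$. Hence an upper projector of $A$ is a point of $\mathcal P$ nearest to $A$.

**Smearing.** Let $\Pi$ be the nearest-point projection onto $\mathcal F$. It is nonexpansive, and $\Pi(B)=\operatorname{clip}(B-\nu I)$, where $\nu$ is chosen to make the trace equal to $k$ [21]. Both $\Pi(B)$ and $B-\Pi(B)$ are nondecreasing functions of $B$. Therefore an upper projector of $B$ is an upper projector of both. The next lemma is standard; compare [21].

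**Lemma 1.** *Let $Q$ be a lower projector of $A$, and let $0\le\beta\le\operatorname{gap}(A)$. Then $Q$ is a lower projector of $A+\beta Q$, and*
$$\langle A,X-Q\rangle\ge\tfrac\beta2\|X-Q\|^2\qquad(X\in\mathcal F).$$
*If $\beta>0$, then $\Pi(-A/\beta)=Q$.*

*Proof.* The first claim is clear. It gives $\langle A,X-Q\rangle\ge\beta\langle Q,Q-X\rangle$, and the inequality follows from $\|X\|^2\le k=\|Q\|^2$. The last claim follows from the formula for $\Pi$. □

**Perturbation bounds.** We use the $\sin\Theta$ theorem [10] in the following form. Let $V$ consist of orthonormal eigenvectors of $A$ with eigenvalues at most $\alpha$. Let $W$ consist of orthonormal eigenvectors of $\widetilde A$ with eigenvalues at least $\alpha+\beta$, where $\beta>0$. Then
$$\|W^{\mathrm H}V\|_{\rm ui}\le\|A-\widetilde A\|_{\rm ui}/\beta. \tag{2.2}$$

**Lemma 2.** *Let $Q,\widetilde Q$ be lower projectors of $A,\widetilde A$, and let $g=\frac12(\operatorname{gap}(A)+\operatorname{gap}(\widetilde A))>0$. Then*
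$$\|Q-\widetilde Q\|\le\|A-\widetilde A\|/g,\qquad \|\sin\Theta(Q,\widetilde Q)\|_{\rm ui}\le\|A-\widetilde A\|_{\rm ui}/g.$$

*Proof.* Two applications of Lemma 1 give $\langle A-\widetilde A,\widetilde Q-Q\rangle\ge g\|Q-\widetilde Q\|^2$, which proves the first bound. The numbers $\lambda_{k+1}(A)-\lambda_k(\widetilde A)$ and $\lambda_{k+1}(\widetilde A)-\lambda_k(A)$ have sum $2g$. One of them is at least $g$, so (2.2) proves the second. □

**Concentration.** Put $R^2=k(n-k)/n$ and $\bar P=P-\frac knI$, so that $\|\bar P\|=R$ on $\mathcal P$. Let $Z=UZ_0U^{\mathrm T}$, where $Z_0\in\mathcal P$ is real and $U$ is Haar distributed on $SO(n)$, $n\ge3$. For fixed $P$, the function $\langle\bar P,\bar Z\rangle=\langle P,Z\rangle-k^2/n$ has mean zero and is $2R$-Lipschitz in $U$. Concentration of measure on $SO(n)$ [16, Chapter 5] gives an absolute constant $c_0>0$ with
$$\Pr\big(|\langle\bar P,\bar Z\rangle|\ge t\big)\le2\exp(-c_0nt^2/R^2). \tag{2.3}$$

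**Problem classes and algorithms.** Fix $\ell>0$, $\delta_*>0$ and $0\le\delta\le\delta_*$. The class $\mathcal C(\ell,\delta,\delta_*)$ consists of the Hermitian-valued maps $H$ on $\mathcal P$ with the following properties.

(A1) $\|H(P)-H(\widetilde P)\|\le\ell\|P-\widetilde P\|$ for all $P,\widetilde P$.

(A2) $\operatorname{gap}(H(P))\ge\delta$ for all $P$.

(A3) There is a solution $P_*$ with $\operatorname{gap}(H(P_*))\ge\delta_*$.

When O3 is used, we also require $H$ to be defined and to satisfy (A1) on $\mathcal F$. For $\delta=0$, (A2) is vacuous.

An algorithm knows $n,k,\ell,\delta,\delta_*$. It makes adaptive oracle calls and outputs an element of $\mathcal P$. It may use randomness and unlimited exact computation between calls.

## 3 SCF iterations and global convergence

### 3.1 Plain and smeared SCF

**Theorem 1.** *Let $H\in\mathcal C(\ell,\delta,\delta_*)$.*

(a) *If $P_{i+1}$ is a lower projector of $H(P_i)$, then $\|P_{i+1}-P_*\|\le(\ell/\ell_1)\|P_i-P_*\|$.*

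(b) *Suppose that* (A1) *holds on $\mathcal F$. Let $X_0=P_0$ and $X_{i+1}=\Pi(-H(X_i)/\delta_*)$, and for $i\ge1$ let $P_i$ be an upper projector of $X_i$. Then $\|P_i-P_*\|\le2(\ell/\ell_3)^i\|P_0-P_*\|$.*

*Proof.* Part (a) follows from Lemma 2. By Lemma 1, $P_*$ is a fixed point of the iteration in (b), and that iteration has Lipschitz constant at most $\ell/\delta_*$. Finally, $\|P_i-X_i\|\le\|P_*-X_i\|$. □

### 3.2 Extrapolated SCF

With O2 we cannot evaluate $H$ at the smeared matrix. Rounding that matrix to a projector would simply reproduce plain SCF. Algorithm 1 instead keeps an auxiliary matrix $X_i$, evaluates $H$ at a projector nearest to it, and gives that projector a *negative* weight in the update. We assume $\delta<\delta_*$, since otherwise $\ell_2=\ell_1$ and plain SCF suffices.

---

**Algorithm 1** Extrapolated SCF iteration

**Input:** $P_0\in\mathcal P$ and $\ell,\delta,\delta_*$ with $\delta<\delta_*$ and $\ell<\ell_2$.

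1. Set $\tau=\delta/\delta_*$, $\sigma=1-\tau$, $\mu=(\ell_2^2-\ell^2)/\delta_*^2$ and $X_0=P_0$.
2. **for** $i=0,1,\dots$ **do**
3. $\quad$ let $P_i$ be an upper projector of $X_i$, and evaluate $H_i=H(P_i)$;
4. $\quad$ let $Q_i$ be a lower projector of $H_i$, and set $Y_i=\Pi\big(-(H_i+\delta Q_i)/(\delta_*-\delta)\big)$;
5. $\quad X_{i+1}=X_i+\frac{\mu}{17}\big[\,2\tau(Q_i-P_i)+\sigma^2(2Y_i-P_i-X_i)\,\big]$.
6. **end for**

---

**Theorem 2.** *Let $H\in\mathcal C(\ell,\delta,\delta_*)$ with $\delta<\delta_*$ and $\ell<\ell_2$. For every $P_0$, Algorithm 1 satisfies*
$$\|P_i-P_*\|\le2\Big(1-\frac{\mu^2\sigma^2}{34}\Big)^{i/2}\|P_0-P_*\|. \tag{3.1}$$
*If $\delta=0$, put $\kappa=\sqrt2\,\ell/\delta_*<1$ and replace line 5 by*
$$X_{i+1}=\kappa^2X_i+\frac{1-\kappa^2}{2-\kappa^2}\,(2Y_i-\kappa^2P_i). \tag{3.2}$$
*Then* (3.1) *holds with $1-(1-\kappa^2)^2$ in place of $1-\mu^2\sigma^2/34$.*

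**Remark 1.** (a) The iteration does not depend on $P_*$, so only one solution can have gap at least $\delta_*$.

(b) The proof uses (A1) only for the pairs $(P_i,P_*)$, and (A2) only at the iterates.

(c) Each step costs one evaluation of $H$ and partial eigendecompositions of $X_i$ and $H_i$. Beyond the $k$ lowest eigenvectors of $H_i$, only those with eigenvalues below $\lambda_k(H_i)+\delta_*$ are needed.

*Proof of Theorem 2.* We drop the index $i$ and put $H_*=H(P_*)$. Let $x,p,q,y$ denote the differences $X-P_*$, $P-P_*$, $Q-P_*$, $Y-P_*$, and put $g=\tau q+\sigma y$.

By (A2) and Lemma 1, $Q$ is an upper projector of $B=-(H(P)+\delta Q)/(\delta_*-\delta)$. It is therefore an upper projector of $Y=\Pi(B)$ and of $N=\sigma(B-Y)$. Since $P$ is nearest to $X$ and $Q$ is nearest to $Y$,
$$2\langle x,p\rangle\ge\|p\|^2,\qquad 2\langle x,p-q\rangle\ge\|p\|^2-\|q\|^2,\qquad 2\langle y,q\rangle\ge\|q\|^2. \tag{3.3}$$

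We first bound $g$. We have $\langle N,y\rangle\ge0$ because $Y$ is the projection of $B$, and $\langle N,q\rangle\ge0$ because $Q$ is an upper projector of $N$. By Lemma 1, $P_*$ is an upper projector of $N_*=-H_*/\delta_*-P_*$. As $P_*+g\in\mathcal F$, this gives $\langle N_*,g\rangle\le0$. Now take the inner product of
$$-(H(P)-H_*)/\delta_*=g+N-N_*$$
with $g$. The result is $\|g\|\le\|H(P)-H_*\|/\delta_*$. Expanding $\|g\|^2$ and using the last inequality in (3.3), we obtain
$$\tau\|q\|^2+\sigma^2\|y\|^2\le\|g\|^2\le(\ell/\delta_*)^2\|p\|^2\le\|p\|^2. \tag{3.4}$$

The bracket in line 5 equals $D=2\tau(q-p)+\sigma^2(2y-p-x)$. Note that $\tau+\sigma^2/2=(1+\tau^2)/2=\ell_2^2/\delta_*^2$. By (3.3) and (3.4),
$$\begin{aligned}
-\langle D,x\rangle&=2\tau\langle x,p-q\rangle+\sigma^2\big(\langle x,p\rangle+\|x-y\|^2-\|y\|^2\big)\\
&\ge\big(\tau+\tfrac{\sigma^2}2\big)\|p\|^2-\tau\|q\|^2-\sigma^2\|y\|^2+\sigma^2\|x-y\|^2\\
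&\ge\mu\|p\|^2+\sigma^2\|x-y\|^2=:W.
\end{aligned}$$

Next write $D=(2\tau q+\sigma^2y)-(1+\tau^2)p+\sigma^2(y-x)$. Since $\langle q,y\rangle\ge0$, the first term has norm at most $2\|g\|\le2\|p\|$. Hence $\|D\|\le4\|p\|+\sigma\|x-y\|$. Also $\sigma\|x\|\le\|p\|+\sigma\|x-y\|$ by (3.4). As $\mu\le1$, the Cauchy–Schwarz inequality gives
$$\|D\|^2\le17W/\mu,\qquad \sigma^2\|x\|^2\le2W/\mu.$$
Consequently
$$\Big\|x+\frac\mu{17}D\Big\|^2\le\|x\|^2-\frac\mu{17}W\le\Big(1-\frac{\mu^2\sigma^2}{34}\Big)\|x\|^2.$$
Together with $\|p\|\le2\|x\|$, this proves (3.1).

For (3.2), put $\lambda=(1-\kappa^2)/(2-\kappa^2)$. The new error is $\kappa^2(x-\lambda p)+2\lambda y$. By (3.3) and (3.4),
$$\|x-\lambda p\|^2+\lambda(1-\lambda)\|p\|^2\le\|x\|^2,\qquad \|y\|\le\kappa\|p\|/\sqrt2.$$
By Cauchy–Schwarz, the squared norm of the new error is at most
$$\Big(\kappa^4+\frac{2\kappa^2\lambda}{1-\lambda}\Big)\|x\|^2=\big(1-(1-\kappa^2)^2\big)\|x\|^2.\qquad\square$$

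## 4 Lower bounds

We now show that none of the three thresholds can be raised.

**Theorem 3.** *Let $s\in\{1,2,3\}$ and $\ell>\ell_s$. Put $m=n-k+1$ if $s\le2$, and $m=\min\{k,n-k\}$ if $s=3$. There is $c>0$, depending only on $\ell,\delta,\delta_*$, such that the following holds whenever $m\ge1/c$.*

*For every randomized algorithm making at most $e^{cm}$ calls to oracle* O$s$*, there is an $H\in\mathcal C(\ell,\delta,\delta_*)$ with exactly one solution $P_*$ for which the output $P$ satisfies*
$$\Pr\big(\|P-P_*\|\le c\big)\le e^{-cm}.$$

**Remark 2.** The proof also applies if the oracle returns the germ of its map at the query point. Derivatives, where they exist, are therefore of no help.

Increasing $\delta$ shrinks the class, and $\ell_s$ is continuous in $\delta$. We may therefore assume $\delta>0$. Throughout this section,
$$0<\epsilon\le\tfrac18,\qquad \omega=\epsilon^2/3,\qquad \gamma=\epsilon^4/20,$$
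where $\epsilon$ will be fixed in terms of $\ell,\delta,\delta_*$. Let $B_+$ and $S_+$ be the entrywise nonnegative parts of the unit ball and the unit sphere of $\mathbb R^m$.

### 4.1 A chain with one fixed point

Given $a_0,\dots,a_T\in S_+$ with $T\ge1$, and $x\in B_+$, put $u_j=\langle a_j,x\rangle/\epsilon$. Set $h_0=1$, $h_{T+1}=0$ and
$$h_i=\operatorname{clip}\max\{u_{i-1}-3,\ u_i-2,\ u_{i+1}-1,\ \dots,\ u_T-1\},\qquad 1\le i\le T.$$
The $h_i$ are nonincreasing in $i$. Hence the weights $z_i=h_i-h_{i+1}$ are nonnegative and sum to one. Define
$$F(x)=\sum_{i=0}^Tz_ia_i\in B_+.$$
Informally, $F$ sends a point that is well correlated with $a_j$ on to $a_{j+1}$.

**Lemma 3.** *Suppose that $\langle a_i,a_j\rangle\le\omega$ for $i\ne j$. Then:*

(a) *$\|F(x)\|\ge\epsilon/3$, and $\gamma F$ is $\epsilon$-Lipschitz;*

(b) *$F(x)=a_T$ if $\langle a_T,x\rangle\ge3\epsilon$;*

(c) *if $x\in B_+$ and $x=\lambda F(x)$ with $\lambda\ge1$, then $x=a_T$.*

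*Proof.* Call $j$ *active* if $u_j>1$. If $N\ge1$ indices are active, summing their vectors gives $N\epsilon<\sqrt{N+N^2\omega}$. Thus $N<\frac32\epsilon^{-2}$.

If $i\ge1$ and none of $i-1,i,i+1$ is active, then $z_i=0$. So $z$ has at most $5\epsilon^{-2}$ nonzero entries, and $\|F(x)\|^2\ge\sum z_i^2\ge\epsilon^2/5$. Each $z_i$ is $2/\epsilon$-Lipschitz, and the weights of two points differ in at most $10\epsilon^{-2}$ places. Hence $F$ is $20\epsilon^{-3}$-Lipschitz. This proves (a). In (b) we have $h_T=1$.

In (c), part (a) gives $\lambda\le3/\epsilon$. If $z_j=0$, then $\langle a_j,x\rangle\le\lambda\omega\le\epsilon$. Thus every active index has positive weight.

We claim that $z$ is supported on at most two indices. If no index is active, then $z_0=1$. Otherwise let $j$ be the largest active index, so that $h_i=0$ for $i\ge j+2$. This settles the case $j=0$. If $j\ge1$, then $h_j\ge z_j>0$, so $u_{j-1}>3$ or $u_j>2$. In either case $h_{j-1}=1$. If moreover $h_{j+1}>0$, then $u_j>3$ and $h_j=1$. So $z$ is supported on $\{j-1,j\}$ or on $\{j,j+1\}$, as claimed.

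Some index $i$ therefore has $z_i\ge\frac12$. Then $\langle a_i,x\rangle\ge\frac12$ and $u_i\ge4$. If $i<T$, this forces $h_{i+1}=1$ and $z_i=0$, a contradiction. Hence $i=T$, and (b) gives $F(x)=a_T$. Since $\|x\|\le1$, we conclude that $x=a_T$. □

We shall choose the $a_j$ independently from the following distribution. Let $b=\lceil4/\omega^2\rceil$, assume $m\ge b$, and take $r=\lfloor m/b\rfloor$ disjoint blocks of $b$ coordinates. In each block, independently, put $r^{-1/2}$ in one uniformly random coordinate. Put zero everywhere else, and call the resulting vector $a$.

For fixed $x\in B_+$, the inner product $\langle a,x\rangle$ has mean at most $b^{-1/2}\le\omega/2$. It is a sum of $r$ independent terms whose squared ranges add up to at most $1/r$. Hoeffding's inequality gives
$$\Pr(\langle a,x\rangle>\omega)\le e^{-\omega^2r/2}\le e^{-\omega^2m/(4b)}. \tag{4.1}$$

### 4.2 Hard instances for O1 and O2

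In this subsection and the next, we assume $\langle a_i,a_j\rangle\le\omega$ for $i\ne j$. Here $m=n-k+1$. For $P\in\mathcal P$, let $x(P)\in S_+$ be the normalization of $(\sqrt{P_{kk}},\dots,\sqrt{P_{nn}})$, a vector of norm at least one. Put
$$y(P)=\frac{x+\gamma F(x)}{\|x+\gamma F(x)\|}\in S_+,\qquad x=x(P).$$

**Lemma 4.** *For $P,\widetilde P\in\mathcal P$ and $\Theta=\Theta(P,\widetilde P)$,*
$$\sin\angle(x(P),x(\widetilde P))\le\|\sin\Theta\|,\qquad \sin\angle(y(P),y(\widetilde P))\le(1+\epsilon)\|\sin\Theta\|.$$

*Proof.* Suitable orthonormal bases of the two subspaces are joined by a curve $V\cos t\Theta+W\sin t\Theta$ of orthonormal bases, whose length is $\|\Theta\|$. Taking row norms is nonexpansive, and so is normalization outside the unit ball. Hence $\beta=\angle(x(P),x(\widetilde P))$ is at most $\|\Theta\|$, and also at most $\pi/2$. If some canonical angle is at least $\beta$, the first bound is clear. Otherwise $\sin\theta_j\ge\theta_j\sin\beta/\beta$ for all $j$, and the bound follows again.

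Since $\|x+\gamma F(x)\|\ge1$, Lemma 3(a) shows that $x\mapsto y$ is $(1+\epsilon)$-Lipschitz. As $S_+$ is geodesically convex, the same holds for angles. Now apply (2.1). □

The next lemma raises the gap from $\delta$ to $\delta_*$ near a hidden vector $a$, without revealing $a$ elsewhere. This is where the two means arise.

**Lemma 5.** *Let $s\in\{1,2\}$, $\ell>\ell_s$ and $a\in S_+$. If $\epsilon$ is small enough in terms of $\ell,\delta,\delta_*$, there is a map $K$ from $S_+$ to the real symmetric $m\times m$ matrices such that:*

(i) *$(1+\epsilon)\|K(y)-K(\tilde y)\|\le\sqrt2\,\ell\sin\angle(y,\tilde y)$;*

(ii) *$\lambda_1(K(y))\ge-\delta_*$, $\ \lambda_2(K(y))-\lambda_1(K(y))\ge\delta$, and $K(a)=-\delta_*aa^{\mathrm T}$;*

(iii) *the lowest eigenvector of $K(y)$ is a nonnegative combination of $y$ and $a$, and it is $y$ when $\langle a,y\rangle\le4\epsilon$;*

(iv) *if $s=2$ and $\langle a,y\rangle\le4\epsilon$, then $K(y)=-\delta yy^{\mathrm T}$.*

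*Proof.* **The case $s=2$.** Let $\psi(t)=\max\{0,t-4\epsilon\}/(1-4\epsilon)$ and $d=\sqrt{\delta_*}-\sqrt\delta$. Define
$$w=\sqrt\delta\,y+d\,\psi(\langle a,y\rangle)\,a,\qquad K(y)=-ww^{\mathrm T}.$$
Since $\delta\le\|w\|^2\le\delta_*$, properties (ii)–(iv) hold.

For (i), let $\theta=\angle(y,\tilde y)>0$, and let $e_\pm$ be the unit vectors along $y\pm\tilde y$. They are orthogonal, and $\|y+\tilde y\|\,\|y-\tilde y\|=2\sin\theta$. Because $\langle a,y\rangle$ and $\langle a,\tilde y\rangle$ are nonnegative, we can write
$$v_\pm:=w\pm\tilde w=M_\pm(y\pm\tilde y),\qquad M_\pm=\sqrt\delta\,I+\lambda_\pm aa^{\mathrm T},\qquad 0\le\lambda_\pm\le\frac d{1-4\epsilon}.$$
Put $\Delta=(\sqrt\delta+d/(1-4\epsilon))^2$. Each of $M_+^2$, $M_-^2$ and $M_+M_-$ has the form $\delta I+\nu aa^{\mathrm T}$ with $0\le\nu\le\Delta-\delta$. Since $\langle a,e_+\rangle^2+\langle a,e_-\rangle^2\le1$,
$$\|M_+e_+\|\,\|M_-e_-\|\le\frac{\Delta+\delta}2,\qquad |\langle M_+e_+,M_-e_-\rangle|\le\frac{\Delta-\delta}2.$$
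Therefore
$$\|v_+\|\,\|v_-\|\le(\Delta+\delta)\sin\theta,\qquad |\langle v_+,v_-\rangle|\le(\Delta-\delta)\sin\theta. \tag{4.2}$$
Now $ww^{\mathrm T}-\tilde w\tilde w^{\mathrm T}=\frac12(v_+v_-^{\mathrm T}+v_-v_+^{\mathrm T})$, so
$$\|K(y)-K(\tilde y)\|^2=\tfrac12\big(\|v_+\|^2\|v_-\|^2+\langle v_+,v_-\rangle^2\big)\le(\Delta^2+\delta^2)\sin^2\theta.$$
As $\epsilon\to0$, we have $\Delta^2+\delta^2\to2\ell_2^2$. This proves (i).

**The case $s=1$.** Put $A=(\delta_*-\delta)/2$ and $B=(\delta_*+\delta)/2$, so that $0\le A<B=\ell_1$. Write $y=\sin\alpha\;a+\cos\alpha\;v$, where $0\le\alpha\le\pi/2$ and $v\perp a$ is a unit vector. We call $\alpha$ the latitude of $y$. For a function $\chi:[0,\pi/2]\to[0,\pi/2]$ chosen below, set
$$y'=\sin\chi(\alpha)\,a+\cos\chi(\alpha)\,v,\qquad K(y)=-Aaa^{\mathrm T}-By'y'^{\mathrm T}.$$
The matrix $K(y)$ is negative semidefinite, has trace $-\delta_*$, and vanishes on the orthogonal complement of $a$ and $v$. On their span, its eigenvalues differ by $|Be^{2\mathrm i\chi}-A|\ge\delta$. Its lowest eigenvector has latitude $\varphi=\frac12\arg(Be^{2\mathrm i\chi}-A)$. Equivalently,
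$$\chi=\chi_0(\varphi):=\varphi-\tfrac12\arcsin\big(\tfrac AB\sin2\varphi\big).$$
The derivative
$$\chi_0'(\varphi)=1-\frac{A\cos2\varphi}{\sqrt{B^2-A^2\sin^22\varphi}}$$
is positive and nondecreasing. So $\chi_0$ is a convex increasing bijection of $[0,\pi/2]$.

Let $\alpha_0=\arcsin4\epsilon$. Take $\chi=\chi_0$ on $[0,\alpha_0]$, and take $\chi$ affine on $[\alpha_0,\pi/2]$ with $\chi(\pi/2)=\pi/2$. By convexity, $\chi\ge\chi_0$. Hence $\varphi\ge\alpha$, with equality for $\alpha\le\alpha_0$. This proves (ii) and (iii).

By convexity again, all slopes of $\chi$ lie in $[0,L]$, where $L=\pi/(\pi-2\alpha_0)$. In particular $\pi/2-\chi(\alpha)\le L(\pi/2-\alpha)$, and (2.1) gives $\cos\chi(\alpha)\le L\cos\alpha$. Thus $y\mapsto y'$ stretches both meridians and parallels by at most $L$, and so it is $L$-Lipschitz for angles. By (2.1),
$$\|K(y)-K(\tilde y)\|\le\sqrt2\,BL\sin\angle(y,\tilde y).$$
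Since $BL\to\ell_1$ as $\epsilon\to0$, (i) follows. □

Apply Lemma 5 with $a=a_T$, and define
$$H(P)=\operatorname{Diag}\big(-2\delta_*I_{k-1},\ K(y(P))\big). \tag{4.3}$$
Lemmas 4 and 5 give (A1) and (A2). The projector $P_*=\operatorname{Diag}(I_{k-1},a_Ta_T^{\mathrm T})$ has $x(P_*)=y(P_*)=a_T$. It is therefore a solution with gap $\delta_*$.

There is no other solution. Indeed, a solution has the form $\operatorname{Diag}(I_{k-1},xx^{\mathrm T})$, where $x=x(P)$ is the lowest eigenvector of $K(y(P))$. There are two cases.

- If $\langle a_T,y\rangle\le4\epsilon$, then $x=y$ by (iii). So $x=F(x)/\|F(x)\|$, and Lemma 3(c) gives $x=a_T$.
- Otherwise $\langle a_T,x\rangle>4\epsilon-\gamma\ge3\epsilon$, so $F(x)=a_T$. By (iii), $x$ is then a combination of $x$ and $a_T$ in which $a_T$ has a positive coefficient. Again $x=a_T$.

### 4.3 A hard instance for O3

Now $m=\min\{k,n-k\}$. For $X\in\mathcal F$, put $d_j(X)=X_{2j-1,2j-1}-X_{2j,2j}$ for $1\le j\le m$. Let $x(X)$ be the point of $B_+$ nearest to $d(X)/\epsilon$. With $x=x(X)$, put
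$$g=\epsilon\big((1-\gamma)x+\gamma F(x)\big)\in\epsilon B_+,\qquad t_j=\frac{g_j}{\sqrt{1-g_j^2}},$$
and define
$$H(X)=\bigoplus_{j=1}^m\Big(-\frac{\delta_*}2\Big)\begin{pmatrix}t_j&1\\1&-t_j\end{pmatrix}\ \oplus\ (-\delta_*I_{k-m})\ \oplus\ \delta_*I_{n-k-m}. \tag{4.4}$$
The gap of $H(X)$ is at least $\delta_*$, and its lower projector $Q$ satisfies $d(Q)=g$.

The maps $X\mapsto d$, $d\mapsto g$, $g\mapsto t$ and $t\mapsto H$ have Lipschitz constants at most $\sqrt2$, $1+\epsilon$, $(1-\epsilon^2)^{-3/2}$ and $\delta_*/\sqrt2$, respectively. For small $\epsilon$ their product is less than $\ell$, so (A1) holds on $\mathcal F$.

A solution satisfies $d(P)=g$. Hence $x=g/\epsilon$ and $x=F(x)$, and Lemma 3(c) gives $x=a_T$. Conversely, the lower projector corresponding to $g=\epsilon a_T$ is a solution. So $H$ belongs to the class and has exactly one solution.

### 4.4 Proof of Theorem 3

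Fix $\epsilon$ as above. Put $c=\omega^2/(20b)$, $N=\lfloor e^{cm}\rfloor$ and $T=N+1$. We may assume that the algorithm makes exactly $N$ calls. Fix its random seed, and choose $a_0,\dots,a_T$ independently as in section 4.1.

Let $F^{(j)}$ be the map obtained from $F$ by replacing $u_{j+1},\dots,u_T$ with zero. It depends only on $a_0,\dots,a_{j+1}$. Consider a *surrogate run*, in which the $i$th call is answered by using $F^{(i-1)}$ in place of $F$ and returning

- $\operatorname{Diag}(I_{k-1},yy^{\mathrm T})$ if $s=1$;
- $\operatorname{Diag}(-2\delta_*I_{k-1},-\delta yy^{\mathrm T})$ if $s=2$;
- the matrix (4.4) if $s=3$.

Let $x_1,\dots,x_N$ be the values of $x(\cdot)$ at the queries of this run, and let $x_T$ be its value at the output. Then $x_i$ is a function of $a_0,\dots,a_{i-1}$. Let $\mathcal G$ be the event
$$\langle a_i,a_j\rangle\le\omega\quad(0\le i<j\le T),\qquad \langle a_j,x_i\rangle\le\omega\quad(1\le i\le j\le T).$$
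By independence and (4.1), $\mathcal G$ fails with probability at most
$$T(T+1)e^{-5cm}\le6e^{-3cm}\le e^{-cm},$$
since $cm\ge1$.

On $\mathcal G$, the instance $H$ belongs to the class and has exactly one solution. Moreover $F=F^{(i-1)}$ in a neighbourhood of $x_i$, because $\omega<\epsilon$. For $s\le2$, we also have $\langle a_T,y\rangle\le\omega+\gamma<4\epsilon$ at each query. By Lemma 5(iii) and (iv), the surrogate answers are the true answers. Hence the true run coincides with the surrogate run, and its output $P$ satisfies $\langle a_T,x(P)\rangle\le\omega$.

For $s\le2$, Lemma 4 gives $\|P-P_*\|\ge\sqrt{2(1-\omega^2)}>c$. For $s=3$, the map $x(\cdot)$ is $\sqrt2/\epsilon$-Lipschitz, so $\|P-P_*\|\ge\epsilon(1-\omega)/\sqrt2>c$.

Finally, average over the seed. There is a fixed choice of $a_0,\dots,a_T$ for which $\mathcal G$ holds with probability at least $1-e^{-cm}$ over the seed alone. This choice defines the required $H$. □

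## 5 Other unitarily invariant norms

In this section we replace (A1) by (1.2), write $\xi=\xi_{\rm ui}$, and use oracle O2. By Lemma 2, plain SCF converges globally whenever $\xi<(\delta+\delta_*)/2$. For the spectral norm this bound is optimal among all algorithms. For every Schatten $p$-norm with $p<\infty$, and without a uniform gap, the local condition of [5] is again the exact threshold when $k$ is fixed.

**Theorem 4.** (a) *For the spectral norm, $k=1$ and $\xi>(\delta+\delta_*)/2$, the conclusion of Theorem 3 holds with $s=2$ and a constant $c$ depending on $\xi,\delta,\delta_*$.*

(b) *Fix $k$ and a unitarily invariant norm with $\|I_r\|_{\rm ui}\to\infty$ as $r\to\infty$, and let $\delta=0$.*

- *If $\xi<\delta_*$, a deterministic algorithm finds $P$ with $\|\sin\Theta(P,P_*)\|_{\rm ui}\le\mathrm{tol}<\frac12$ using at most $C\log(1/\mathrm{tol})$ calls.*
- *If $\xi>\delta_*$ and $n\ge1/c$, then for every randomized algorithm making at most $e^{cn}$ calls there is an instance with exactly one solution on which the error in this metric is at least $\frac12$ with probability at least $1-e^{-cn}$.*

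*The constants $C,c>0$ do not depend on $n$.*

*Proof.* (a) In (4.3), use $K(y)=\frac12\|w\|^2I-ww^{\mathrm T}$, with $w$ as in Lemma 5. The scalar shift changes no eigenvector or gap, and it equals $\delta/2$ when $\langle a,y\rangle\le4\epsilon$. We have
$$K(y)-K(\tilde y)=\tfrac12\big(\langle v_+,v_-\rangle I-v_+v_-^{\mathrm T}-v_-v_+^{\mathrm T}\big).$$
This matrix has spectral norm $\frac12\|v_+\|\|v_-\|$, which by (4.2) is at most $\frac12(\Delta+\delta)\sin\theta$. The rest of the proof of Theorem 3 is unchanged.

(b) Write $D(P)=\|\sin\Theta(P,P_*)\|_{\rm ui}\le\|I_k\|_{\rm ui}$ and $H_*=H(P_*)$.

Suppose first that $\xi<\delta_*$. Put $\beta=(\delta_*-\xi)/2$ and $q=\xi/(\delta_*-\beta)<1$. Choose $r$ with $\xi\|I_k\|_{\rm ui}\le\beta\|I_{r+1}\|_{\rm ui}$. At most $r$ singular values of $H(P)-H_*$ exceed $\beta$. So if $n>k+r$, Weyl's inequality gives
$$\lambda_{k+r+1}(H(P))\ge\lambda_k(H_*)+\delta_*-\beta.$$
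Let $\mathcal W$ be spanned by the $\min\{n,k+r\}$ lowest eigenvectors of $H(P)$. Take a $k$-dimensional subspace of $\mathcal W$ that contains the orthogonal projection of the range of $P_*$ onto $\mathcal W$. By (2.2), its projector $P'$ satisfies $D(P')\le qD(P)$.

Put $D_0=\beta/(2\xi)$. Define the children of $P$ to be a $(1-q)D_0/2$-net of the $k$-dimensional subspaces of $\mathcal W$. Their number is bounded independently of $n$. Starting from any projector, grow this tree to a depth $j$ with $q^j\|I_k\|_{\rm ui}\le D_0/2$. Some leaf then has $D\le D_0$.

Run plain SCF from all leaves in parallel. Whenever $\operatorname{gap}(H(P))\ge\xi$, Lemma 2 shows that the next iterate $Q$ satisfies $D(Q)\le qD(P)$, and hence
$$D(P)\le\|\sin\Theta(P,Q)\|_{\rm ui}/(1-q).$$
Stop as soon as some run has gap at least $\xi$ and this computable bound is at most $\mathrm{tol}$. If $D(P)\le D_0$, Weyl's inequality shows that the gap is at least $\delta_*-\beta\ge\xi$. The run from the good leaf therefore contracts, and it passes the test after $O(\log(1/\mathrm{tol}))$ steps.

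Suppose now that $\xi>\delta_*$. Choose $0<\epsilon<\frac12$ with $2\epsilon+(\delta_*+\epsilon)/(1-\epsilon)\le\xi$. For $Z$ as in (2.3), define
$$H(P)=\epsilon P-(\delta_*+\epsilon)\max\Big\{0,\ 1-\frac{\|\sin\Theta(P,Z)\|_{\rm ui}}{(1-\epsilon)\|I_k\|_{\rm ui}}\Big\}Z.$$
Then (1.2) holds, and $H(Z)=-\delta_*Z$. For $P\ne Z$ we have $\langle H(P),P-Z\rangle>0$, so $Z$ is the only solution.

If $\langle P,Z\rangle\le\epsilon$, then every $\sin\theta_j(P,Z)$ is at least $1-\epsilon$, and $H(P)=\epsilon P$. Run the algorithm against the answers $\epsilon P$, which do not involve $Z$. For large $n$, (2.3) shows that each query, and the output, satisfies $\langle P,Z\rangle\le\epsilon$ except with probability exponentially small in $n$. A union bound and averaging over the seed finish the proof. □

## 6 Applications

### 6.1 Convex energies

Many NEPvs are optimality conditions, and one might expect convexity of the energy to remove the obstruction. It does so for O3. For methods that stay on the set of projectors, it only moves the threshold.

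**Theorem 5.** *Consider the problems $H=\nabla E$, where $E$ is convex on the Hermitian matrices, $\nabla E$ is $\ell$-Lipschitz, and* (A3) *holds. Each has exactly one solution.*

(a) *If $\ell<(2+2\sqrt2)\delta_*$, iteration* (3.2) *applied to the level-shifted map $H(P)-\frac\ell2P$ converges globally and linearly. Its rate depends only on $\ell/\delta_*$.*

(b) *If $\ell>(2+2\sqrt2)\delta_*$, there is $c>0$, depending only on $\ell/\delta_*$, such that the following holds when $M=k(n-k)\ge1/c$. For every randomized algorithm that evaluates $E$ and $H$ at no more than $e^{cM}$ projectors, there is such a problem on which $\|P-P_*\|\ge\frac12$ with probability at least $1-e^{-cM}$.*

(c) *For every $\ell$, the iteration $X_{i+1}=\Pi(X_i-H(X_i)/\ell)$, which uses* O3*, satisfies*
$$\|X_{i+1}-P_*\|^2\le(1+\delta_*/\ell)^{-1}\|X_i-P_*\|^2.$$

Part (c) is the usual projected gradient estimate, included for contrast.

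*Proof.* If $P$ is a solution, monotonicity of $\nabla E$ and Lemma 1 give
$$0\ge\langle H(P),P-P_*\rangle\ge\langle H(P_*),P-P_*\rangle\ge\tfrac{\delta_*}2\|P-P_*\|^2.$$
Hence $P=P_*$.

(a) By cocoercivity of $\nabla E$, the shifted map is $\ell/2$-Lipschitz. It has the solution $P_*$, with gap at least $\delta_*+\ell/2$. Theorem 2 applies with $\delta=0$ when $\ell/2<(\delta_*+\ell/2)/\sqrt2$, which is the stated condition.

(b) We use the interpolation criterion of [1, 20]. Bounded data $(X_i,G_i,f_i)$ are the points, gradients and values of a convex function with $\ell$-Lipschitz gradient provided that
$$f_i\ge f_j+\langle G_j,X_i-X_j\rangle+\tfrac1{2\ell}\|G_i-G_j\|^2\qquad\text{for all } i,j. \tag{6.1}$$
The index set may be infinite. Indeed, the function
$$\Phi(G)=\sup_i\Big\{\langle G,X_i\rangle-f_i+\tfrac1{2\ell}\|G-G_i\|^2\Big\}$$
is $1/\ell$-strongly convex. By (6.1), the supremum at $G_j$ is attained at $i=j$, so $X_j\in\partial\Phi(G_j)$. The convex conjugate of $\Phi$ therefore interpolates the data.

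Let $Z\in\mathcal P$, and put $t(P)=\langle\bar P,\bar Z\rangle/R^2$. At every projector with $|t(P)|<\epsilon$, prescribe the value $0$ and the gradient $\frac\ell2\bar P$. At $Z$, prescribe the value $fR^2$ and the gradient $-\delta_*\bar Z$. The numbers $\epsilon$ and $f$ are chosen below.

For two points of the first kind, (6.1) reads $0\ge-\frac\ell8\|P-\widetilde P\|^2$, which is true. For such a point and $Z$, the two conditions are
$$\tfrac\ell2(t-1)+h(t)\le f\le\delta_*(t-1)-h(t),\qquad h(t)=\frac\ell8+\frac{\delta_*^2}{2\ell}+\frac{\delta_*t}2.$$
At $t=0$, these hold strictly for some $f$ exactly when $\ell^2-4\ell\delta_*-4\delta_*^2>0$. This is our hypothesis. Fix such an $f$, and then choose $\epsilon\le\frac12$ so that both conditions hold for $|t|<\epsilon$. The resulting problem has the solution $Z$, with gap $\delta_*$.

Now take $Z$ random, and run the algorithm against the answers $(0,\frac\ell2\bar P)$. Since $nR^2=M$, (2.3) shows that each query, and the output, has $|t|<\epsilon$ except with probability $2e^{-c_0\epsilon^2M}$. If all of them do, the answers are the true ones. The output then satisfies
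$$\|P-Z\|^2=2R^2(1-t)\ge R^2\ge\tfrac12.$$
A union bound and averaging over the seed complete the proof.

(c) The standard inequality for a projected gradient step is
$$E(X_{i+1})-E(P_*)\le\tfrac\ell2\big(\|X_i-P_*\|^2-\|X_{i+1}-P_*\|^2\big).$$
By convexity and Lemma 1, the left side is at least $\frac{\delta_*}2\|X_{i+1}-P_*\|^2$. □

### 6.2 The discretized Kohn–Sham NEPv

The problem studied in [5, 14] has the form
$$H(P)=H_0+\operatorname{Diag}\big(L^\dagger\rho+v_{\rm xc}(\rho)\big),\qquad \rho=\operatorname{diag}(P),$$
where $L$ is a discrete Laplacian. Suppose that $v_{\rm xc}$ is $\sigma_{\rm F}$-Lipschitz in the Euclidean norm on $\{\rho\in[0,1]^n:\sum_j\rho_j=k\}$. Then (A1) holds on $\mathcal F$ with $\ell=\|L^\dagger\|_2+\sigma_{\rm F}$.

In the Frobenius norm, [5, Theorem 5(i)] gives local convergence of plain SCF when $\delta_*>\sqrt2\,\ell$. Under that same condition, Theorem 2 gives convergence of the extrapolated iteration from every starting point, with no assumption on the gap along the iterates. If fractional occupations are used, Theorem 1(b) needs only $\delta_*>\ell$.

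The hard instance (4.4) also has the form $H_0+\operatorname{Diag}(v(\rho))$, with $H_0$ tridiagonal. So the condition $\delta_*>\ell$ cannot be weakened by any argument that uses only this form, the Lipschitz constant and the gaps. Further progress requires more structure, such as the convexity used in Theorem 5(c).

## 7 Concluding remarks

For NEPvs described by a Frobenius Lipschitz constant and two gap bounds, we have located the boundary between dimension-independent linear convergence and exponential cost, in three models of evaluation. With access to the matrix $H(P)$, the local condition of Cai, Zhang, Bai and Li is exactly this boundary when no uniform gap is assumed.

The lower bounds are worst-case statements about oracle algorithms. They do not assert that a particular physical Hamiltonian is hard. Our hard instances are Lipschitz but not smooth, and the potential in (4.4) is not required to be a gradient. The rates in Theorems 1 and 2 depend on the ratios of $\ell$, $\delta$ and $\delta_*$, which may themselves vary with the size of a physical system.

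We have not settled the boundary cases $\ell=\ell_s$, or the best rates below the thresholds. The constant $C$ in Theorem 4(b) grows rapidly with $k$, and it would be useful to know for which norms, besides the Frobenius norm, this growth can be avoided.
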